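\documentclass[11pt,reqno]{amsart}

\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Coalitions and EADAM]{A Short Proof that Coalitions Yield Every EADAM Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kesten's Efficiency Adjusted Deferred Acceptance Mechanism (EADAM) improves on the Student Optimal Stable Mechanism (SOSM) by letting consenting students waive priorities. Aksoy, Azzam, Coppersmith, Glass, Karaali, Zhao and Zhu showed that, whoever consents, a coalition of students can make SOSM itself return the EADAM outcome. This note gives a short proof of their theorem for strict preferences and priorities, arbitrary capacities and an arbitrary set of consenters. The only result it uses is the Gale--Shapley theorem. In particular it avoids the general coalition theorem behind the original proof, which a four-student example shows to be false as stated there. One further lemma shows that the falsified lists prescribed in the original proof also work, with the necessary proviso that no student demotes her own EADAM school.
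\end{abstract}

\maketitle

\section{Introduction}
\label{S:Introduction}

A district that offers school choice has to reconcile the preferences of its students with the priorities of its schools. The Student Optimal Stable Mechanism (SOSM) \cite{AbSo03,GaSh62} respects every priority, but it can leave a group of students who would all gain by exchanging seats. Kesten's Efficiency Adjusted Deferred Acceptance Mechanism (EADAM) \cite{Ke10} recovers such gains by asking students to consent to priority violations. Huang \cite{Hu06}, working in the marriage problem, recovers them by having some agents falsify their lists for the benefit of others. The main theorem of Aksoy et al.\ \cite[Thm.~2.8]{AACGKZZ} connects the two approaches: for every set of consenters, the EADAM outcome is the outcome of a suitable coalition improving on SOSM.\footnote{All numbering and all comments on \cite{AACGKZZ} refer to the arXiv version dated July 25, 2011. Its separate results on trading cliques are not treated here.}

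The proof in \cite{AACGKZZ} starts from Kesten's theorem that EADAM weakly dominates SOSM. It splits the improvement into cycles and computes falsified lists from those cycles. It then invokes a general coalition theorem \cite[Thm.~2.3]{AACGKZZ}, whose proof is left as an adaptation of Huang's, to determine what SOSM does with the new lists. Our simplification is to choose the lists so that there is no new run of SOSM to analyze. Each accomplice moves the schools that EADAM deleted from her list to just behind her stable assignment, and SOSM then repeats the last round of EADAM proposal for proposal. The domination theorem takes a few lines, and we prove it along the way.

In \S\S\ref{SS:Notation} and \S\S\ref{SS:Background} we fix terms and recall the mechanisms and earlier work. We define coalitions in \S\S\ref{SS:Cabals} and prove the theorem in \S\S\ref{SS:CoalitionsEADAM}, with the same cabal and the same accomplices as in \cite{AACGKZZ}. The supplement in \S\S\ref{SS:Huang} shows that one may also insist on Huang's formulas for the lists and the accomplices.

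\subsection{Notation and terminology}
\label{SS:Notation}

Let $I$ and $S$ be finite sets of students and schools. Each school $s$ has a positive capacity and a strict {\bf priority order} $\succ_s$ on $I$. Each student $i$ has a strict {\bf preference list} $P_i$ of schools, with order $\succ_i$. A {\bf profile} consists of one list per student, and ${\bf P}$ is the true profile. Remaining unassigned is represented by a null school with $|I|$ seats that appears on every list.

A {\bf matching} $M$ for a profile gives each student $i$ a school $M[i]$ on her list, within the capacities. It {\bf violates the priority} of $i$ for $s$ if $s\succ_i M[i]$ and $i\succ_s j$ for some $j$ with $M[j]=s$. It is {\bf stable} if it violates no priority and every school that some student prefers to her own is full.

We write $N\succeq M$, and say that $N$ {\bf weakly dominates} $M$, if $N[i]\succeq_i M[i]$ for all $i$. The students with $N[i]\neq M[i]$ are then called the {\bf gainers}.

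\subsection{Background}
\label{SS:Background}

SOSM runs the deferred acceptance algorithm. At each step, every student not held by a school proposes to the first school on her list that has not rejected her. Each school keeps the highest-priority students among those it holds and its new proposers, up to its capacity, and rejects the rest. The run ends when every student is held. We use the following classical result.

\begin{theorem}[Gale--Shapley \cite{GaSh62}]
\label{T:GS}
For any profile of strict, possibly incomplete lists, and any capacities and strict priorities, the SOSM outcome is stable and weakly dominates every stable matching.
\end{theorem}

In a run of SOSM, $(i,s)$ is an {\bf interrupting pair of step $t$} if $s$ rejects $i$ at step $t$, and at some earlier step $s$ kept $i$ while rejecting another student. Given a set $W\subseteq I$ of {\bf consenters}, EADAM starts from ${\bf P}^0={\bf P}$ and proceeds as follows.
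\begin{itemize}
\item \underline{Round $r$}, $r\geq 0$: Run SOSM on ${\bf P}^r$ and call the outcome $M_r$. If no interrupting pair $(i,s)$ has $i\in W$, stop and return $M_r$. Otherwise take, among the interrupting pairs with $i\in W$, those of the latest step. For each of them delete $s$ from the list of $i$. The resulting profile is ${\bf P}^{r+1}$.
\end{itemize}
The lists shrink, so there is a last round $T$. We write $M_S=M_0$ and $M_E=M_T$ for the SOSM and EADAM outcomes, and $D_i$ for the set of all schools deleted from the list of $i$.

Most of the ideas used below have appeared before. That $M_E\succeq M_S$ is due to Kesten \cite{Ke10}, and it is a standard observation that a stable matching stays stable when unused pairs are deleted. Aksoy et al.\ remark informally \cite[\S1.2]{AACGKZZ} that interrupters could drop schools instead of consenting, although their proof takes another route. Bando \cite{Ba14} obtains the full-consent outcome from an equilibrium of the SOSM revelation game. The seat count in Lemma~\ref{L:Loops} is well known (cf.\ \cite{ErEr08}), and its use to form loops follows \cite{AACGKZZ}. The sources of the supplement are given in \S\S\ref{SS:Huang}.

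\section{Coalitions and the EADAM outcome}
\label{S:Coalitions}

\subsection{Cabals and accomplices}
\label{SS:Cabals}

We use the vocabulary of \cite{AACGKZZ,Hu06}. A {\bf cabal loop} is a cycle of students each of whom prefers the $M_S$-school of the next to her own. A {\bf cabal} $K$ is a union of disjoint cabal loops. Its {\bf target} is the matching that gives each member the $M_S$-school of the next student in her loop and agrees with $M_S$ outside $K$.

A {\bf coalition} $(K,A)$ consists of a cabal and a set $A$ of {\bf accomplices}, which may overlap $K$. The accomplices falsify their lists in the following way, and everybody else is truthful. Write the true list of $i$ as $(P_L[i],M_S[i],P_R[i])$. An accomplice $i$ {\bf demotes} a set $X\subseteq P_L[i]$ by submitting
\[ (P_L[i]-X,\; M_S[i],\; P_R[i]\cup X), \]
with the first part in its true order and the last part in any order.

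\begin{lemma}
\label{L:Loops}
Let $M$ and $N$ be matchings for the same profile, with $M$ stable and $N\succeq M$. Then each school has as many students under $N$ as under $M$, and there is a permutation $\pi$ of the gainers with $N[i]=M[\pi(i)]$.
\end{lemma}

\begin{proof}
A school that a gainer enters is full under $M$, by stability. So no school has more students under $N$ than under $M$. Both matchings place all $|I|$ students, so no school has fewer. To define $\pi$, pair the gainers who enter each school with those who leave it.
\end{proof}

\subsection{A coalition for every set of consenters}
\label{SS:CoalitionsEADAM}

We can now prove the theorem of Aksoy et al.

\begin{theorem}[cf.\ {\cite[Thm.~2.8]{AACGKZZ}}]
\label{T:Main}
Let preferences and priorities be strict, and let the capacities and the set $W$ of consenters be arbitrary. Put
\[ K=\{i\in I: M_E[i]\neq M_S[i]\},\qquad A=\{i\in I: D_i\neq\emptyset\}\subseteq W. \]
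Then $M_E\succeq M_S$, and $K$ is a cabal with target $M_E$ (empty if $M_E=M_S$). Moreover $D_i\subseteq P_L[i]$ for all $i$, and if each accomplice $i$ of the coalition $(K,A)$ demotes $D_i$, then SOSM returns $M_E$.
\end{theorem}

\begin{proof}
A school $s$ deleted from the list of $i$ in round $r$ has rejected her in that round, so $s\succ_i M_r[i]$. Hence $M_r$ is still a matching for ${\bf P}^{r+1}$. It is still stable, because shortening lists only removes conditions from the definition of stability. Theorem~\ref{T:GS} gives $M_{r+1}\succeq M_r$, and therefore
\begin{equation}
\label{E:Chain}
M_E=M_T\succeq\cdots\succeq M_1\succeq M_0=M_S.
\end{equation}
Apply Lemma~\ref{L:Loops} to $M_S$ and $M_E$. The cycles of $\pi$ are cabal loops, and they make $K$ a cabal with target $M_E$.

By \eqref{E:Chain}, a school $s$ deleted in round $r$ satisfies $s\succ_i M_r[i]\succeq_i M_S[i]$. Thus $D_i\subseteq P_L[i]$. The list that $i$ submits and her list in ${\bf P}^T$ then both begin with
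\[ (P_L[i]-D_i,\; M_S[i]). \]
In the run on ${\bf P}^T$ she never proposes beyond this common part, since she ends at $M_E[i]\succeq_i M_S[i]$. So the run on the submitted lists makes the same proposals and rejections at every step, and it returns $M_E$.
\end{proof}

As an illustration, consider the following problem, in which each school has one seat. Entries not shown come after those shown, in any order.
\[ SCP_1:\qquad
\begin{array}{lcl}
i_1: s_2\succ s_1 &\qquad& s_1: i_1\succ i_4\succ i_2\succ i_3\\
i_2: s_3\succ s_1\succ s_2 && s_2: i_2\succ i_1\\
i_3: s_1\succ s_3 && s_3: i_3\succ i_2\\
i_4: s_1\succ s_4 && s_4: i_4
\end{array}\]
The rejections at steps $1$ to $5$ of SOSM are $(i_3,s_1)$, $(i_2,s_3)$, $(i_2,s_1)$, $(i_1,s_2)$ and $(i_4,s_1)$. The last of these is an interrupting pair. If $i_4$ consents, EADAM deletes it, and all first choices become distinct. Hence
\[ M_S=\begin{pmatrix} i_1&i_2&i_3&i_4\\ s_1&s_2&s_3&s_4\end{pmatrix},\qquad
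M_E=\begin{pmatrix} i_1&i_2&i_3&i_4\\ s_2&s_3&s_1&s_4\end{pmatrix}. \]
The coalition has the single loop $(i_1\to i_2\to i_3\to i_1)$ and the single accomplice $i_4$, who demotes $s_1$.

\subsection{Huang's lists and EADAM}
\label{SS:Huang}

The proof in \cite{AACGKZZ} uses the coalition $(K,A)$ above, but it follows Huang in computing the demoted sets from the cabal. For a cabal $K$ with target $M'$, these sets and the associated accomplice set are
\begin{gather*}
X_i=\{s\in P_L[i]-\{M'[i]\} : i\succ_s j \text{ for some } j\in K \text{ with } M'[j]=s\},\\
A(K)=\{i\in I : X_i\neq\emptyset\}.
\end{gather*}
We have made the exclusion of $M'[i]$ explicit. It is automatic when schools have one seat, and it is necessary in general. Indeed, $M_S$ stays stable under any demotions, so by Theorem~\ref{T:GS} nobody receives a school she has demoted.

The coalition theorem \cite[Thm.~2.3]{AACGKZZ} asserts that SOSM returns the target whenever each $i\in A(K)$ demotes $X_i$. This can fail. In $SCP_1$ take the cabal $(i_1\to i_2\to i_1)$. Then $A(K)=\{i_4\}$ and $X_{i_4}=\{s_1\}$. As we saw, demoting this set sends $i_2$ to $s_3$ and $i_3$ to $s_1$, whereas the target sends $i_2$ to $s_1$ and leaves $i_3$ at $s_3$.

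We now show that such overshooting cannot occur when the target is $M_E$. This could be deduced from the constrained efficiency of EADAM, which Tang and Yu \cite{TaYu14} prove by introducing a second algorithm and showing it equivalent to Kesten's (see also \cite{FaZh}). The next lemma replaces that detour. It adapts the last-proposal argument of Kesten's efficiency proof for full consent \cite{Ke10}. To handle partial consent, we also record that the interrupter it finds has her priority violated.

\begin{lemma}
\label{L:Interrupter}
Let $M$ be the SOSM outcome for some profile, and let $N\neq M$ be a matching for that profile with $N\succeq M$. Then the run has an interrupting pair $(\ell,s)$, of some step $t$, such that $N$ violates the priority of $\ell$ for $s$ and no gainer is rejected at step $t$ or later.
\end{lemma}

\begin{proof}
Let $t$ be the last step at which a gainer proposes, say $k$ to $s$. A rejected student proposes again, so no gainer is rejected at step $t$ or later. In particular $M[k]=s$. By Lemma~\ref{L:Loops} some gainer $j$ has $N[j]=s$. Since $s\succ_j M[j]$, school $s$ rejected $j$ at some step $u<t$. From then on $s$ is full of students who have priority over $j$.

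To keep $k$ at step $t$, school $s$ must therefore reject a student $\ell\succ_s j$ whom it held before. She is not a gainer, so $s\succ_\ell M[\ell]=N[\ell]$, and $N$ violates her priority for $s$. If $\ell$ came to $s$ by step $u$, then $s$ kept her while rejecting $j$. If she came later, then $s$ was full and rejected someone to make room for her. In both cases $(\ell,s)$ is an interrupting pair of step $t$.
\end{proof}

\begin{theorem}
\label{T:HuangLists}
In the setting of Theorem~\ref{T:Main}, define $X_i$ and $A(K)$ as above with $M'=M_E$, so that $M_E[i]\notin X_i$. For either of the coalitions $(K,A)$ and $(K,A(K))$, if each accomplice $i$ demotes $X_i$, then SOSM returns $M_E$.
\end{theorem}

\begin{proof}
Let $B_i$ be the set of schools for which $M_E$ violates the priority of $i$ under the true profile. Since $M_E$ is stable for ${\bf P}^T$, we have $B_i\subseteq D_i$. If $s\succ_i M_E[i]$, then any student whom $M_E$ places at $s$ and who has lower priority there than $i$ lies in $K$, by \eqref{E:Chain} and the stability of $M_S$. Hence $B_i=\{s\in X_i: s\succ_i M_E[i]\}$. In particular $B_i=\emptyset$ unless $i\in A\cap A(K)$. So for either coalition the list submitted by any student $i$, read down to $M_E[i]$, is her true list with $B_i$ removed. If $i\notin W$, nothing is removed.

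It follows that $M_E$ is stable for the submitted profile. Its violations have been removed, and every school listed ahead of $M_E[i]$ is full under $M_S$, hence under $M_E$ by Lemma~\ref{L:Loops}. Let $N$ be the SOSM outcome for the submitted profile. By Theorem~\ref{T:GS}, $N$ is stable for that profile and each $N[i]$ is listed no later than $M_E[i]$. In terms of the true preferences, therefore, $N\succeq M_E$ and $N$ violates the priorities of consenters only.

Suppose $N\neq M_E$. We show that if $N$ is a matching for ${\bf P}^r$, then $r<T$ and $N$ is a matching for ${\bf P}^{r+1}$. Since $N$ is a matching for ${\bf P}^0$, this is a contradiction.

By \eqref{E:Chain}, $N\succeq M_r$ and $N\neq M_r$. Lemma~\ref{L:Interrupter} gives an interrupting pair $(\ell,s)$ of some step $t$ in round $r$, and $\ell\in W$ because $N$ violates her priority. So EADAM does not stop in round $r$, and the pairs it deletes there are of step $t$ or later. By the lemma, a student $i$ in such a pair has $N[i]=M_r[i]$, and this school is not deleted from her list. Thus $N$ is a matching for ${\bf P}^{r+1}$.
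\end{proof}

\section{Conclusion}
\label{S:Conclusion}

With strict preferences and priorities, EADAM deletes only schools that a student prefers to her SOSM assignment, and it never sends her below that assignment. Deferred acceptance therefore cannot tell whether those schools were deleted or demoted. Together with a count of seats, this proves the theorem of Aksoy et al.

The proof of Theorem~\ref{T:Main} used nothing about a deleted pair except that the school had rejected a consenting student in that round. It therefore applies to any procedure that repeatedly runs SOSM and deletes such pairs. Kesten's choice of the latest interrupters enters only in Theorem~\ref{T:HuangLists}, where it ensures that the falsified lists can be computed from the cabal alone.

\end{document}
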